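# On the size of feasible GLS tests with trending variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the exact condition under which detrending followed by feasible generalized least squares (FGLS) cures a spurious regression, and the order of the error that remains. A sample of size $T$ has $k$ regimes, each with its own linear trend. The error is AR(1) with a coefficient up to and including one, and the regressor is an arbitrary exogenous series. Let $DW$ be the Durbin–Watson statistic of the detrended *regressor*. For Gaussian errors and $k=o(T)$, the $t$-statistic is uniformly asymptotically standard normal if and only if $k/(T\sqrt{DW})\to0$. Under an identification condition, its worst-case distance from the normal law is at most a constant times $k/(T\sqrt{DW})$. For every regressor with small $DW$, the test over-rejects in the worst case by at least this order. For a random-walk regressor the exact order is $\sqrt{k/T}$. Uniform normality extends to innovations with two moments, and to $o(\sqrt T)$ breaks at unknown dates.

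**JEL classification numbers:** C12, C22

**Keywords:** FGLS, Size distortion, Spurious regression, Structural break, Uniform inference.

## I. Introduction

Unrelated trending series tend to look related. Yule (1926) documented this, Granger and Newbold (1974) showed its effect on the $t$-test, and Phillips (1986) supplied the limit theory. A natural remedy is the quasi-differencing of Cochrane and Orcutt (1949). Phillips and Park (1988) study GLS with integrated regressors and stationary errors. Phillips and Hodgson (1994) and Choi et al. (2008) treat integrated errors, and Wang and Hafner (2018) cover further processes through autoregressive approximation. For stationary errors with general dynamics, Baillie et al. (2024) and Perron and González-Coya (2026) develop procedures based on the regression of Durbin (1960).

Our starting point is Wu et al. (2016), who combine FGLS with trend regressors. They derive the limit of the $t$-statistic in three pairings of trend stationary (TS) and integrated series, namely TS-TS, TS-I(1) and I(1)-TS. Each limit is taken at fixed parameter values and without breaks. Breaks at known dates are examined by simulation.

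Such pointwise limits do not determine the size of a test when persistence is unknown. Park and Mitchell (1980) find serious over-rejection with trending regressors. Rothenberg (1984) and Magee (1989) compute corrections of order $1/T$ at a fixed stationary error process, and Magee links the over-rejection to autocorrelation in the regressor. When the tested regressor is the linear trend itself, normality fails near a unit root (Canjels and Watson, 1997; Perron and Yabu, 2009). At a fixed sample size, FGLS tests can have size one (Preinerstorfer and Pötscher, 2016), while valid tests can be built by other means (Dufour, 1990; Pötscher and Preinerstorfer, 2018). We know of no earlier result that characterizes the regressors for which the ordinary FGLS test is uniformly valid, or gives the order of its worst-case error.

This paper answers both questions with the single number $k/(T\sqrt{DW})$. It requires no model for the regressor, and the number of breaks may grow with the sample. As a consequence, all six cases of Wu et al. (2016), and the I(1)-I(1) case, have a standard normal limit uniformly in the error coefficient. We also dispense with knowledge of the break dates. We estimate the error coefficient by Durbin's regression, and show that the common alternative based on OLS residuals can give a divergent $t$-statistic.

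Section II sets out the model and the regressions. Section III states the results. Section IV gives an example on the choice of the first step, and Section V concludes. Appendix A contains the proofs.

## II. DGPs and specifications

The data-generating process (DGP) is

$$y_t=\mu_t+\gamma x_t+u_t,\qquad u_t=\phi u_{t-1}+\varepsilon_t,\qquad t=1,\dots,T.\tag{1}$$

The two series are unrelated when $\gamma=0$. The dates are divided into $k$ consecutive regimes, with average length $H=T/k$.

*Assumption 1.* The trend $\mu_t$ is linear in $t$ on each regime. Every regime has length between $H/K$ and $KH$, for a fixed $K\ge1$.

*Assumption 2.* The $\varepsilon_t$ are iid$(0,\sigma^2)$ with $\sigma>0$, and $\phi\in[-\bar\phi,1]$ for a fixed $\bar\phi\in[0,1)$. The value $u_0$ is independent of the innovations, and $Eu_0^2\le\sigma^2/(1-\phi^2)$ if $\phi<1$. The series $x$ is independent of $(u_0,\varepsilon_1,\dots,\varepsilon_T)$.

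In the *Gaussian case* the innovations are normal and, if $\phi<1$, $u_0$ is centred normal or zero. Probabilities are conditional on $x$ unless a DGP for $x$ is specified.

Let $\mathcal S$ be the set of dates $t$ that lie in the same regime as $t-1$. Both regressions in TABLE 1 are fitted by least squares over $t\in\mathcal S$.

TABLE 1
*The two steps of FGLS, for $t$ in regime $j$*

| Regression | Specification | Output |
|---|---|---|
| 1 (Durbin) | $y_t=\alpha_{0j}+\alpha_{1j}t+\rho y_{t-1}+\gamma_1x_t+\gamma_2x_{t-1}+\text{error}$ | $\hat\rho$ |
| 2 (Cochrane–Orcutt) | $y_t-\hat\rho y_{t-1}=\alpha_{0j}+\alpha_{1j}t+\gamma(x_t-\hat\rho x_{t-1})+\text{error}$ | $\hat\gamma,\ se(\hat\gamma)$ |

We study $t_{\hat\gamma}=(\hat\gamma-\gamma)/se(\hat\gamma)$, with the usual standard error. We set it to zero if it is undefined.

For a series $z$, write $z_-=(z_{t-1})_{t\in\mathcal S}$ and $\Delta z=(z_t-z_{t-1})_{t\in\mathcal S}$. Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal S}$ onto the vectors that are linear in $t$ on each regime, and let $M=I-P$.

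Let $\tilde x\in\mathbb R^T$ be the residual from fitting a line to $x$ in each regime, and assume $\tilde x\ne0$. Define

$$DW=\frac{\|\Delta\tilde x\|^2}{\|\tilde x\|^2},\qquad L=DW^{-1/2}.$$

The number $L$ measures the smoothness of the regressor. It always lies between $1/2$ and $KH$. Finally, put

$$d=M\Delta x,\qquad b=Mx_-,\qquad w=d+(1-\phi)b.$$

Thus $w$ is the detrended quasi-difference of $x$ at the true coefficient. Some results use the following condition, which can be checked from the data.

*Assumption 3.* For a fixed $\eta\in(0,1]$, $d'b\ge-(1-\eta)\|d\|\|b\|$.

This excludes regressors that quasi-differencing nearly annihilates, such as $x_t=\phi^t$. It implies

$$\|w\|^2\ge\eta\{\|d\|^2+(1-\phi)^2\|b\|^2\}.\tag{2}$$

## III. When FGLS solves the spurious regression problem

**The case of an arbitrary regressor**

*Case 1A (Gaussian innovations)*

Let $\Phi$ be the standard normal distribution function. The worst-case error of the normal approximation is

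$$D_T(x)=\sup\ \sup_{z\in\mathbb R}|\Pr(t_{\hat\gamma}\le z)-\Phi(z)|,$$

where the first supremum is over all Gaussian error processes allowed by Assumption 2.

*Proposition 1.* Let Assumptions 1 and 2 hold in the Gaussian case.

(i) There is $C=C(K,\bar\phi,\eta)$ such that every $x$ satisfying Assumption 3 has

$$D_T(x)\le C\,\frac{kL}{T}.$$

(ii) For each $z\ge\sqrt2$ there are $c,L_0>0$, depending only on $z$ and $K$, with the following property. For every $x$ with $L\ge L_0$ there is $\phi\in(0,1)$ such that

$$\Pr(|t_{\hat\gamma}|>z)\ge2\{1-\Phi(z)\}+c\,\frac{kL}{T}.$$

(iii) Along any sequence of regressors and partitions with $k/T\to0$,

$$D_T(x)\to0\quad\text{if and only if}\quad\frac{kL}{T}=\frac{k}{T\sqrt{DW}}\to0.$$

Parts (ii) and (iii) do not require Assumption 3.

*Proof.* See Appendix A.

Parts (i) and (ii) are finite-sample bounds, and they match for each individual regressor that satisfies Assumption 3 and has $L\ge L_0$. Part (ii) covers all two-sided nominal levels up to 15%. Its proof takes $1-\phi$ of order $1/L$. There the downward bias of $\hat\rho$, which is of order $k/T$ as in Nickell (1981), is magnified by a factor of order $L$.

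*Case 1B (innovations with finite variance)*

Sufficiency needs no more than the two moments assumed by Wu et al. (2016).

*Proposition 2.* Let Assumptions 1–3 hold with a fixed law for $\varepsilon_t$. Suppose that, with $0/0=0$,

$$\frac{kL}{T}\to0,\qquad \max_{t\in\mathcal S}\Big(\frac{|d_t|}{\|d\|}+\frac{|b_t|}{\|b\|}\Big)\to0.\tag{3}$$

Then, uniformly in $\phi\in[-\bar\phi,1]$ and in the law of $u_0$,

$$t_{\hat\gamma}=\frac{w'\varepsilon}{\sigma\|w\|}+o_p(1)\xrightarrow{d}N(0,1),\qquad \|w\|(\hat\gamma-\gamma)=\frac{w'\varepsilon}{\|w\|}+o_p(1).\tag{4}$$

*Proof.* See Appendix A.

The ratio $w'\varepsilon/\|w\|^2$ is the estimation error of Regression 2 when $\phi$ is known. Under (3), estimating $\phi$ therefore costs neither efficiency nor local power.

**The case of a trend stationary or integrated regressor**

We now take

$$x_t=\mu_{xt}+v_t,\qquad v_t=\phi_xv_{t-1}+\varepsilon_{xt}.\tag{5}$$

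Here $\phi_x\in(-1,1]$ is fixed, the $\varepsilon_{xt}$ are iid$(0,\sigma_x^2)$ with $\sigma_x>0$, and $v_0$ is independent of them with finite second moment. The laws of $v_0$, $\varepsilon_{xt}$ and $\varepsilon_t$ do not change with $T$.

*Case 2A (known break dates)*

*Proposition 3.* Let Assumptions 1 and 2 hold with $k=o(T)$. If $x$ follows (5) with $\mu_{xt}$ linear on each regime, then (4) holds uniformly in $\phi$. In the Gaussian case, the orders in TABLE 2 hold.

*Proof.* See Appendix A.

TABLE 2
*Worst-case error of the normal approximation*

| Regressor | Order of $L$ | Order of $D_T(x)$ |
|---|---|---|
| TS, $k=o(T)$ | $1$ | at most $k/T$ |
| I(1), $k=o(T)$ | $\sqrt{T/k}$ | exactly $\sqrt{k/T}$ |
| Fractional Brownian motion with Hurst index $\mathfrak h\in(0,1)$, $k=1$ | $T^{\mathfrak h}$ | exactly $T^{\mathfrak h-1}$ |
| TS or I(1) plus an omitted slope break of fixed nonzero size at $\lfloor T/2\rfloor$, $k=1$ | $T$ | exactly $1$ |

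Notes: Orders are in probability with respect to $x$. "Exactly" means that the ratio of $D_T(x)$ to the entry, and its reciprocal, are both $O_p(1)$.

Proposition 3 covers Cases 1A–3B of Wu et al. (2016) and the I(1)-I(1) case with one procedure and no unit-root pretest. For a random-walk regressor without breaks, the worst-case error is of order $T^{-1/2}$, rather than the $T^{-1}$ suggested by fixed-parameter expansions. The last row shows that uniform validity can fail if the regression includes only the breaks of $y$ and omits a slope break of $x$.

*Remark 1.* Wu et al. (2016) describe their TS-I(1) limit as close to normal. It is exactly standard normal, as one sees by conditioning on the Wiener process of the regressor. This type of argument is familiar from Phillips and Park (1988).

*Case 2B (unknown break dates)*

Because $k$ may be large, the break dates need not be estimated. We can detrend on a fine regular grid, as is done in partly linear models (Chen, 1988).

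*Proposition 4.* Let (1), (5) and Assumption 2 hold. Suppose that each of $\mu_t$ and $\mu_{xt}$ is a linear trend with level and slope changes at no more than $m\ge1$ unknown dates, and that the changes are bounded by a fixed constant. Run the regressions of TABLE 1 on regimes of lengths $\lfloor H\rfloor$ or $\lceil H\rceil$, where

$$H\to\infty,\qquad mH^4=o(\sqrt T).$$

Then (4) holds uniformly in $\phi$ and in the dates and sizes of the breaks.

*Proof.* See Appendix A.

Any bound $m=o(\sqrt T)$ is allowed if $H$ grows slowly enough. The breaks may be adjacent, too small to detect, or common to both series. If $x$ is TS, or if both series are I(1), then $\|w\|^2/T$ has the same limit as with known dates, so no efficiency is lost. In the TS-I(1) case there is a loss, since $\|w\|^2$ is of order $TH$.

## IV. An example

FGLS is often started from OLS residuals. The following DGP belongs to Case 3B of Wu et al. (2016), and shows why we use Regression 1 instead. Let

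$$y_t=\sum_{i\le t}\varepsilon_i,\qquad x_t=1(t>T/2)+v_t,$$

where $(\varepsilon_t)$ and $(v_t)$ are independent iid$(0,1)$ sequences. Since $y$ has no break, take $k=1$.

*Proposition 5.* If $\hat\rho$ is the first-order autoregression coefficient of the OLS residuals of $y_t$ on $(1,t,x_t)$, then $|t_{\hat\gamma}|/\sqrt T$ converges in distribution to an almost surely positive limit. If $\hat\rho$ comes from Regression 1, then $t_{\hat\gamma}\xrightarrow{d}N(0,1)$.

*Proof.* See Appendix A.

The residual-based test thus rejects with probability tending to one. The spurious OLS slope is of order $\sqrt T$. It carries so much of the noise $v_t$ into the residuals that they no longer look integrated.

## V. Conclusion

Whether FGLS with trend regressors removes spurious significance is decided by the observable number $k/(T\sqrt{DW})$. This number gives a necessary and sufficient condition for uniform normality in the Gaussian case, and it gives the order of the worst-case size distortion. Trend stationary and integrated regressors satisfy the condition, and their break dates need not be known.

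The analysis is confined to AR(1) errors and an exogenous regressor, and several of the pointwise results cited above allow richer dynamics. The rates are proved for Gaussian innovations. For $L<L_0$ we give only the upper bound of order $k/T$.

## Appendix A: Proofs

The proof of Proposition 1 separates the infeasible GLS score from the remaining randomness, following Rothenberg (1984), and uses a sign symmetry that goes back to Kakwani (1967). Here the score is not independent of $\hat\rho$, and all bounds must be uniform in $\phi$, $k$ and $x$.

**Notation.** We write $\lesssim$ for an inequality up to a constant, and $\asymp$ for a two-sided one. Constants may depend on $K$, $\bar\phi$ and the constant $c_*$ in (A4) below. Matrix norms are the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$.

We assume that $H$ exceeds a large constant. Otherwise Proposition 1(i) is trivial, since $L\ge1/2$, and the hypotheses of the other statements force $H$ to be large.

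By invariance we take $\gamma=0$, $\sigma=1$, $\mu_t=0$, and $u_0=0$ if $\phi=1$. Until the proof of Proposition 3 we scale $x$ so that $\|\Delta\tilde x\|=1$ and $\|\tilde x\|=L$. Then $\|d\|\le1$ and $\|b\|\le L$. Put

$$\delta=1-\phi,\quad \ell=\min(H,1/\delta),\quad \lambda=\min(L,\ell),\quad \kappa=\lambda/H,\quad \tau=(T\ell)^{-1/2}+H^{-1}.$$

These satisfy

$$\tfrac12\le\lambda\le\ell\le H,\qquad \delta\le1/\ell,\qquad \kappa\le kL/T,\qquad \tau^2\ell\lesssim1/H.\tag{A1}$$

Let $V=\operatorname{span}(d,b)$, let $P_V$ be the projection onto $V$, and put

$$N=M-P_V,\qquad U=Mu_-,\qquad A=U'N\varepsilon,\qquad B=\|NU\|^2.$$

Partitioned regression gives $\theta:=\hat\rho-\phi=A/B$. With $R=M\varepsilon-\theta U$ and $\hat e=(w-\theta b)/\|w-\theta b\|$, it also gives

$$\hat\gamma=\frac{\hat e'R}{\|w-\theta b\|},\qquad t_{\hat\gamma}=\frac{\hat e'R}{\hat\sigma},\qquad \hat\sigma^2=\frac{\|R\|^2-(\hat e'R)^2}{T-3k-1}.\tag{A2}$$

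Write $u_0=\sigma_0g_0$ with $\sigma_0\ge0$ and $Eg_0^2=1$, taking $g_0$ to be an independent standard normal variable if $\sigma_0=0$. Let $g=(g_0,\varepsilon_1,\dots,\varepsilon_T)'$, so that $Egg'=I$. We embed $\mathbb R^{\mathcal S}$ in $\mathbb R^{T+1}$ by padding with zeros. Let $\Gamma$ be the matrix with $u_-=\Gamma g$, and put $G=M\Gamma$. Then $U=Gg$.

**Lemma A1.** We have $1/2\le L\le KH$. The sum $\mathcal E$ of $\tilde x_t^2$ over the first and last dates of all regimes satisfies $\mathcal E\lesssim L$, and

$$\|P\Delta\tilde x\|^2+\|P\tilde x_-\|^2\lesssim L/H.$$

Moreover $\tilde x=x^0+x^1$, where $x^0$ vanishes at both ends of every regime, $\|x^1\|^2\lesssim L\ell$ and $\|\Delta x^1\|^2\lesssim L/\ell$.

*Proof.* The bound $L\ge1/2$ is the triangle inequality. Let $\|\cdot\|_j$ be the norm on regime $j$. Since $\tilde x$ sums to zero there, $\max|\tilde x_t|\le\sum|\Delta\tilde x_t|$ on that regime. Hence $\|\tilde x\|_j\le KH\|\Delta\tilde x\|_j$.

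Telescoping $\tilde x_t^2$ from its smallest value in the regime gives

$$\max\tilde x_t^2\le K\|\tilde x\|_j^2/H+2\|\tilde x\|_j\|\Delta\tilde x\|_j.$$

Summing over $j$ gives $\mathcal E\lesssim L^2/H+L\lesssim L$.

The range of $P$ has an orthonormal basis of vectors $q$, each linear on one regime and zero elsewhere, with $|q_t|\lesssim H^{-1/2}$ and slope $O(H^{-3/2})$. Summation by parts gives $\|P\Delta\tilde x\|^2\lesssim\mathcal E/H+L^2/H^2$. As $\tilde x$ is orthogonal to lines on each whole regime, $q'\tilde x_-$ reduces to one endpoint term. Thus $\|P\tilde x_-\|^2\lesssim\mathcal E/H$.

On a regime with $n+1$ dates, let $x^1$ be the sum of two ramps. Each equals $\tilde x$ at one endpoint and falls linearly to zero over $\min(\lceil\ell\rceil,n)\asymp\ell$ steps. Then $\|x^1\|^2\lesssim\mathcal E\ell$ and $\|\Delta x^1\|^2\lesssim\mathcal E/\ell$. ∎

Put $a=\Delta x^0$ and $x^0_0=0$. Since $x^0_t-x^0_{t-1}=0$ for $t\notin\mathcal S$, every sequence $(z_t)_{t=0}^T$ satisfies

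$$a'z_-=-\sum_{t=1}^Tx^0_t(z_t-z_{t-1}).\tag{A3}$$

**Lemma A2.** (a) If $\phi<1$, then $\|\Gamma\|\le1/(1-|\phi|)\lesssim1/\delta$. For every $\phi$, the map $g\mapsto(u_t-u_{t-1})_{t=1}^T$ has norm $\lesssim1$.

(b) There is a strictly lower triangular matrix $Q$, with rows supported on $\mathcal S$, such that $Qg-\Gamma g$ is constant on each regime, $\|Q\|\lesssim\ell$ and $\|Q\|_F^2\lesssim T\ell$. In particular $G=MQ$.

*Proof.* The second-moment matrix of $(u_0,\dots,u_T)$ is dominated by the stationary AR(1) covariance matrix, whose norm is at most $(1-|\phi|)^{-2}$. Together with $u_t-u_{t-1}=\varepsilon_t-\delta u_{t-1}$, this proves (a).

If $\delta H\ge1$, take $Q=\Gamma$ and use $Eu_t^2\le1/(1-\phi^2)\lesssim\ell$. Otherwise let $(Qg)_t$ be $u_{t-1}$ minus the value of $u$ at the first date of the regime. These are within-regime partial sums of at most $KH$ differences. By (a), $\|Q\|\lesssim H$ and each row has squared norm $\lesssim H$. ∎

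The next lemma uses the condition

$$\|w\|\ge c_*(1+\delta\|b\|),\qquad c_*>0.\tag{A4}$$

Under it, define $e=w/\|w\|$, $\beta=b/\|w\|$, $\beta^\perp=\beta-(e'\beta)e$, $c_e=e'Ge$, and

$$\omega=\frac{\|\beta^\perp\|}{\lambda}+\frac{\|Ge-c_ee\|+\|G'e-c_ee\|}{\sqrt{\lambda\ell}}.$$

**Lemma A3.** (a) Under (A4), $\|\beta\|+|c_e|\lesssim\lambda$ and $\|Ge\|+\|G'e\|\lesssim\sqrt{\lambda\ell}$. Hence $\omega\lesssim1$.

(b) Let $\zeta>0$ be sufficiently small, $L\ge\zeta^{-2}$ and $\delta=1/(\zeta L)$. Then $\lambda=\ell=\zeta L$, (A4) holds with $c_*=1/2$, $c_e\ge\ell/2$ and $\omega\lesssim\zeta^{1/4}$. The constants depend only on $K$.

*Proof.* (a) By (A4) and $L\le KH$, we have $\|\beta\|\lesssim\min(L,1/\delta)\lesssim\lambda$. If $\ell\le L$, the other bounds follow from $\|G\|\lesssim\ell$.

Suppose $L<\ell$. Write $w=a+a_1$, where $a_1=\Delta x^1-P\Delta\tilde x+\delta b$. Lemma A1 gives

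$$\|a_1\|^2\lesssim L/\ell,\qquad\|a\|\lesssim1,\qquad\|x^0\|^2\lesssim L\ell.$$

The vector $a$ sums to zero on each regime, so $Q'a=\Gamma'a$. By (A3) and Lemma A2(a), $\|\Gamma'a\|\lesssim\|x^0\|$.

Next, $\Gamma a=z_-$, where $z_t=\phi z_{t-1}+a_t$ and $z_0=0$. The sequence $z$ is the first difference of the solution driven by $x^0$, so $\|z\|\lesssim\|x^0\|$ by Lemma A2(a). Since $\|Q\|\|a_1\|\lesssim\sqrt{L\ell}$, we obtain $\|Gw\|+\|G'w\|\lesssim\sqrt{L\ell}$.

Finally, (A3) and $z_t-z_{t-1}=a_t-\delta z_{t-1}$ give

$$|a'\Gamma a|=\Big|-\tfrac12\|a\|^2+\delta\sum x^0_tz_{t-1}\Big|\lesssim1+\delta L\ell\lesssim L.$$

Therefore $w'Gw=a'\Gamma a+a_1'\Gamma a+w'Ga_1=O(L)$. Now use $\|w\|\ge c_*$.

(b) For $\zeta\le1/K$ we have $\zeta L\le H$, so $\ell=1/\delta$ and $\|\Gamma\|\le\ell$. By Lemma A1, $\|b\|^2\ge L^2-\mathcal E-\|P\tilde x_-\|^2\ge L^2/4$. Thus $\delta\|b\|\ge1/(2\zeta)$, while $\|d\|\le1$. This gives (A4), and also

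$$\big\|e-b/\|b\|\big\|\lesssim\zeta,\qquad\|\beta-\ell e\|=\ell\|d\|/\|w\|\lesssim\zeta\ell.$$

Further, $\|b-x^0\|\le\|P\tilde x_-\|+\|\Delta\tilde x\|+\|x^1\|\lesssim\sqrt\zeta L$ and $\|a\|\lesssim\zeta^{-1/2}$.

Since $u_{t-1}-\ell\varepsilon_t=-\ell(u_t-u_{t-1})$, identity (A3) shows that $\Gamma'x^0-\ell x^0=\ell\Gamma'a$. This vector has norm $\lesssim\ell^2\zeta^{-1/2}=\sqrt\zeta\,\ell L$. It follows that $\|\Gamma'e-\ell e\|\lesssim\sqrt\zeta\,\ell$, and so $c_e\ge\ell(1-C\sqrt\zeta)$. Then

$$\|\Gamma e-\ell e\|^2\le2\ell^2-2\ell c_e\lesssim\sqrt\zeta\,\ell^2.$$

As $Me=e$, the same bounds hold with $G$ in place of $\Gamma$. Each numerator in $\omega$ is a distance to the line through $e$, so $\omega\lesssim\zeta^{1/4}$. ∎

**Lemma A4.** Fix an integer $n$, and let $H$ be large in terms of $n$ and $K$. There are $c_n>0$ and $J\ge\max(n,c_nT/\ell)$ unit vectors $\psi_1,\dots,\psi_J$ with disjoint supports in $\mathcal S$ such that the following holds for $Z=(\psi_i'\varepsilon)_{i\le J}$. For each subspace $W$ of the range of $M$, there is a nonrandom orthogonal projection $\Pi$ of rank at least $J-\dim W$ with

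$$\|(M-P_W)U\|^2\ge c_n\ell^2\|\Pi Z\|^2.$$

*Proof.* Let $h=\lceil\ell/(24Kn)\rceil$. Cut the part of $\mathcal S$ in each regime into as many blocks of $6h$ dates as possible. There are at least $n$ blocks, and at least a constant times $T/\ell$. On a block with local dates $1,\dots,6h$, let $\psi$ be the unit vector proportional to

$$(h-|t-h|)_+-2(h-|t-3h|)_++(h-|t-5h|)_+.$$

It is orthogonal to lines, and its first difference has norm $\lesssim1/h$.

We have $\psi'\varepsilon=f'u_-$, where $f_t=\psi_{t-1}-\phi\psi_t$. The vector $f$ is supported on the block and is orthogonal to lines. Its norm is at most $C/h+\delta\le C_n/\ell$.

For $\alpha\in\mathbb R^J$, put $f_\alpha=\sum\alpha_if_i$. Then $f_\alpha'U=\alpha'Z$ and $\|f_\alpha\|\le C_n\|\alpha\|/\ell$. Let $\Pi$ project onto $\{\alpha:f_\alpha\perp W\}$. For such $\alpha$, $|\alpha'Z|\le\|f_\alpha\|\|(M-P_W)U\|$. Take $\alpha=\Pi Z$. ∎

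The next two lemmas concern the Gaussian case. Let $e=w/\|w\|$, or any unit vector of $V$ if $w=0$. Write $g=\xi e+g^\circ$, where $\xi=e'g$ is standard normal and independent of $g^\circ$. A superscript $\circ$ means that a quantity is evaluated at $g^\circ$.

We write $X=\mathcal O(\alpha)$ if

$$|X|\le X_*(1+|\xi|)^p,$$

where $p$ is fixed, $X_*$ depends only on $g^\circ$, and $(EX_*^q)^{1/q}\lesssim\alpha$ for each fixed $q$ once $H$ is large enough. Products are handled by Hölder's inequality. Only finitely many $q$ are used, so one lower bound on $H$ suffices. The equivalence of moments of Gaussian polynomials of degree two gives, for nonrandom $f$ and $\Psi$,

$$f'g=\mathcal O(\|f\|),\qquad g'\Psi g-\operatorname{tr}\Psi=\mathcal O(\|\Psi\|_F).\tag{A5}$$

**Lemma A5.** Let $\bar B=EB$ and $\chi=\|N\varepsilon\|^2/\operatorname{rank}N-1$.

(a) We have $\bar B\asymp T\ell$, $|EA|\lesssim k\ell$, and

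$$A-EA=\mathcal O(\sqrt{T\ell}),\qquad B-\bar B=\mathcal O(\ell\sqrt{T\ell}),\qquad 1/B=\mathcal O(1/(T\ell)),$$

$$\operatorname{sd}(A-g'Qg)\lesssim\sqrt k\,\ell,\qquad\operatorname{sd}(B-\|Qg\|^2)\lesssim\sqrt k\,\ell^2.$$

(b) Both $\theta$ and $\theta^\circ$ are $\mathcal O(\tau)$. Also $\theta-\theta^\circ=\mathcal O(\|NGe\|/(T\ell))$ and $|E\theta^\circ|\lesssim1/H$.

(c) $\hat\sigma^2=1+\chi+\mathcal O(1/H)$. The variable $\chi$ depends only on $g^\circ$, has mean zero, and is $\mathcal O(T^{-1/2})$.

*Proof.* (a) We have $A=g'NQg$ and $B=g'Q'NQg$. Moreover $NQ=Q-(P+P_V)Q$, where $\operatorname{tr}Q=0$ and $P+P_V$ has rank at most $2k+2$. Lemma A2 and (A5) now give every claim except the bound on $1/B$ and the lower bound on $\bar B$.

For these, apply Lemma A4 with $W=V+\operatorname{span}(Ge)$. The variable $\|(M-P_W)U\|^2$ is at most $B$ and does not depend on $\xi$. It is at least $c_n\ell^2$ times a chi-squared variable with at least $J-3$ degrees of freedom. For $n$ large in terms of $q$, its reciprocal has $L^q$ norm $\lesssim1/(T\ell)$. Jensen's inequality gives $\bar B\gtrsim T\ell$.

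(b) The first claim follows from (a), on setting $\xi=0$ in the case of $\theta^\circ$. Put $f=NGe$. Since $Ne=0$,

$$\theta-\theta^\circ=\frac{\xi f'N\varepsilon-\theta^\circ(2\xi f'U^\circ+\xi^2\|f\|^2)}{B}.$$

The numerator is $\mathcal O(\|f\|(1+\tau\ell))=\mathcal O(\|f\|)$. In particular $\theta-\theta^\circ=\mathcal O(1/T)$. Finally, the identity

$$\theta=A/\bar B-\theta(B-\bar B)/\bar B\tag{A6}$$

gives $|E\theta|\lesssim k/T+\tau\sqrt{\ell/T}\lesssim1/H$.

(c) The numerator of $\hat\sigma^2$ equals $\|N\varepsilon\|^2-\theta^2B+\{\|P_VR\|^2-(\hat e'R)^2\}$. The term in braces lies between zero and $\|P_VR\|^2=\mathcal O(1+\tau^2\ell^2)=\mathcal O(1)$. Also $\theta^2B=\mathcal O(T/H)$ by (A1), and $\operatorname{rank}N$ differs from $T-3k-1$ by at most one. ∎

**Lemma A6.** Assume (A4), and put $s=c_e\theta^\circ+\chi/2$. Then $|Es|+Es^2\lesssim\kappa$, and uniformly in $z$,

$$\Pr(t_{\hat\gamma}\le z)=\Phi(z)+\Phi'(z)\{zEs+(z-z^3/2)Es^2\}+O\big(\kappa(\omega+\lambda^{-1/2}+\kappa^{1/2})\big).\tag{A7}$$

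*Proof.* Lemmas A3 and A5 give $|Es|\lesssim\lambda/H$. With (A1), they also show that $s$, $\theta\|\beta\|$ and $\hat\sigma^2-1$ are $\mathcal O(\sqrt\kappa)$. Let $\mathcal G$ be the event that all three are at most $1/2$ in absolute value. By Markov's inequality, $\Pr(\mathcal G^c)\lesssim\kappa^{3/2}$.

On $\mathcal G$, put $\theta_1=\theta/(1-\theta e'\beta)=\theta+\mathcal O(\tau^2\lambda)$. Then

$$\hat e'R=\frac{e'R-\theta_1(\beta^\perp)'R}{(1+\theta_1^2\|\beta^\perp\|^2)^{1/2}}.$$

Here $e'R=\xi-\theta e'U=\mathcal O(1)$ and $(\beta^\perp)'R=(\beta^\perp)'\varepsilon+\mathcal O(\tau\ell\|\beta^\perp\|)$. Define

$$Y=(G'e-c_ee+\beta^\perp)'g.$$

This is a linear function of $g^\circ$ and is $\mathcal O(\omega\sqrt{\lambda\ell})$. Using $\|\beta^\perp\|\lesssim\lambda\le\ell$, we obtain

$$\hat e'R=\xi-\theta(c_e\xi+Y)+\mathcal O(\tau^2\ell\|\beta^\perp\|).$$

The remainder is $\mathcal O(\omega\kappa)$.

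Next, $\|NGe\|\le\omega\sqrt{\lambda\ell}$ and $c_e\xi+Y=\mathcal O(\sqrt{\lambda\ell})$. Replacing $\theta$ by $\theta^\circ$ therefore costs $\mathcal O(\omega\lambda/T)$. On $\mathcal G$ we also have $1/\hat\sigma=1-\chi/2+\mathcal O(1/H)$. The cross term $\chi\theta^\circ(c_e\xi+Y)$ is $\mathcal O(\sqrt{\kappa/T})=\mathcal O(\kappa\lambda^{-1/2})$. Hence, on $\mathcal G$,

$$t_{\hat\gamma}=t_1+\mathcal O\big(\kappa(\omega+\lambda^{-1/2})\big),\qquad t_1=\xi(1-s)-\theta^\circ Y.\tag{A8}$$

For any $z_0$ and $\alpha\ge0$, splitting the range of $|\xi|$ into unit intervals gives

$$\Pr\{|\xi-z_0|\le\alpha(1+|\xi|)^p\}\le\sum_{i\ge0}2\alpha(i+2)^p\Phi'(i)\lesssim\alpha.$$

Apply this conditionally on $g^\circ$, on the event $|s|\le1/2$. By (A8), the distribution functions of $t_{\hat\gamma}$ and $t_1$ differ by at most the remainder in (A7). Furthermore,

$$\Pr(t_1\le z)=E\Big[\Phi\Big(\frac{z+\theta^\circ Y}{1-s}\Big);\,|s|\le\tfrac12\Big]+O(\kappa^{3/2}).$$

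The map $g^\circ\mapsto-g^\circ$ preserves the law of $g^\circ$, fixes $s$ and $\theta^\circ$, and changes the sign of $Y$. Averaging over the two signs removes $\theta^\circ Y$, with an error $\lesssim E(\theta^\circ Y)^2\lesssim\omega^2\kappa$. Finally, uniformly in $z$ and $|s|\le1/2$,

$$\Phi\Big(\frac z{1-s}\Big)=\Phi(z)+\Phi'(z)\{zs+(z-z^3/2)s^2\}+O(|s|^3).$$

Take expectations. Removing the restriction $|s|\le1/2$ costs $O(E|s|^3)=O(\kappa^{3/2})$. ∎

**Proof of Proposition 1:** (i) We may assume that $L/H$ is below a small constant, since otherwise the bound is trivial. Lemma A1 then gives $\|d\|\ge3/4$, so (2) implies (A4). Lemma A6 bounds the error by $C\kappa\le CkL/T$.

(ii) Choose $\delta$ as in Lemma A3(b), with $\zeta$ to be fixed and $L_0=\zeta^{-2}$. Then $Q=\Gamma$ and $\kappa=\zeta L/H\le K\zeta$. The remainder in (A7) is $O(\zeta^{1/4}\kappa)$. We show that $Es\le-c\kappa$, with $c>0$ independent of $\zeta$.

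Each basis vector $q$ in the proof of Lemma A1 satisfies $\sum_tq_tq_{t-i}=1+O(i/H)$ for all $i\ge1$. Therefore

$$q'\Gamma q=\sum_{i\ge1}\phi^{i-1}\{1+O(i/H)\}=\ell\{1+O(\kappa)\}.$$

Also $\operatorname{tr}(P_V\Gamma)\ge-\ell$, because $c_e>0$, $\dim V\le2$ and $\|\Gamma\|\le\ell$. For small $\zeta$ it follows that

$$EA=-\operatorname{tr}(P\Gamma)-\operatorname{tr}(P_V\Gamma)\le-k\ell/2.$$

All entries of $\Gamma$ are nonnegative, so $\operatorname{Cov}(g'\Gamma g,\|\Gamma g\|^2)=2\operatorname{tr}(\Gamma\Gamma'\Gamma)\ge0$. Lemma A5(a) then gives

$$\operatorname{Cov}(A,B)\ge-C\sqrt k\,\ell^2\sqrt{T\ell}=-CT\ell^2\sqrt\kappa.$$

Substituting (A6) into itself and using $\tau\ell\lesssim\sqrt\kappa$, we get

$$E\theta=\frac{EA}{\bar B}-\frac{\operatorname{Cov}(A,B)}{\bar B^2}+\frac{E\{\theta(B-\bar B)^2\}}{\bar B^2}\le-\frac cH+\frac{C\sqrt\kappa}T.$$

Moreover $E|\theta-\theta^\circ|\lesssim\omega/T\lesssim\zeta^{1/4}/T$. Thus $E\theta^\circ\le-c/H$ for small $\zeta$, after reducing $c$. Since $c_e\ge\ell/2$, we obtain $Es\le-c\kappa$.

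For $z\ge\sqrt2$ the coefficient of $Es^2$ in (A7) is nonpositive. Applying (A7) at $z$ and $-z$ gives

$$\Pr(|t_{\hat\gamma}|>z)-2\{1-\Phi(z)\}\ge\{2cz\Phi'(z)-C\zeta^{1/4}\}\,\zeta\,\frac{kL}T.$$

Fix $\zeta$ so that the factor in braces on the right is positive.

(iii) If $kL/T$ stays away from zero along a subsequence, then $L\to\infty$ along it, and (ii) shows that $D_T(x)\not\to0$.

Conversely, suppose $L/H\to0$, and take any sequence of admissible error processes. Along a subsequence with $\delta L\le1/4$, we eventually have $\|w\|\ge3/4-1/4$. Then (A4) holds with $c_*=2/5$, and Lemma A6 gives convergence.

It remains to treat subsequences with $\delta L>1/4$. On them $\ell\le4L$, so $\ell/H\to0$. By Lemma A5, $\hat\sigma\to_p1$ and $\theta P_VU=O_p(\tau\ell)=o_p(1)$. Thus $t_{\hat\gamma}=\hat e'\varepsilon+o_p(1)$.

Let $A_0,B_0,\theta_0$ be the values of $A,B,\theta$ at $g-P_Vg$. The vector $NGP_Vg$ is independent of $g-P_Vg$ and has norm $O_p(\ell)$. Hence $A-A_0=O_p(\ell)$ and $B-B_0=O_p(\ell^2)$. It follows that $\theta_0=O_p(\tau)$ and

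$$B(\theta-\theta_0)=A-A_0-\theta_0(B-B_0)=O_p(\ell).$$

Let $e_0$ be the unit vector in the direction of $w-\theta_0b$, or a fixed unit vector of $V$ if this is zero. It lies in $V$ and is independent of $P_Vg$, so $e_0'\varepsilon$ is exactly standard normal. It suffices to show that $\hat e-e_0\to_p0$.

This is immediate if $b=0$. Otherwise put $\theta_*=b'w/\|b\|^2$. Since $\|w-\theta b\|\ge|\theta-\theta_*|\|b\|$,

$$\|\hat e-e_0\|\le\frac{2|\theta-\theta_0|}{|\theta-\theta_*|}=\frac{O_p(\ell)}{|A-\theta_*B|}.\tag{A9}$$

We claim that $A-\theta_*B$ has $L^2$ norm $\gtrsim\sqrt{T\ell}$. As $Q$ is strictly lower triangular, $\operatorname{Var}(g'Qg)=\|Q\|_F^2\ge\bar B$. Lemma A5(a) and $\ell/H\to0$ then give $\operatorname{sd}(A)\gtrsim\sqrt{T\ell}$. If $|\theta_*|\le c/\ell$ for a small constant $c$, the claim follows from $\operatorname{sd}(B)\lesssim\ell\sqrt{T\ell}$. If $|\theta_*|>c/\ell$, it follows from $|E(A-\theta_*B)|\ge c\bar B/\ell-Ck\ell\gtrsim T$.

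By Carbery and Wright (2001, Theorem 8), a nonzero polynomial $F$ of degree at most two in a standard Gaussian vector satisfies

$$\Pr\{|F|\le\alpha(EF^2)^{1/2}\}\le C\sqrt\alpha\qquad\text{for all }\alpha>0,$$

with an absolute constant $C$. Hence (A9) is $O_p(\sqrt{\ell/T})=o_p(1)$. ∎

**Proof of Proposition 2:** Take any sequence of coefficients and initial laws. Lemmas A1–A4 do not use normality, and (A4) eventually holds as in the proof of Proposition 1(i).

The variable $g'Qg$ is a sum of martingale differences with second moment $\|Q\|_F^2$. The difference $g'Qg-A$ is a sum of at most $2k+2$ products $(q'g)(q'Qg)$ with $\|q\|=1$. Each has expected absolute value $\lesssim\ell$. Therefore

$$A=O_p(\sqrt{T\ell}+k\ell).\tag{A10}$$

In Lemma A4 the $Z_i$ are independent with variance one. Their squares are uniformly integrable, as one sees by splitting $\varepsilon_t$ into a centred bounded part and a centred part with small variance. Thus $\|Z\|^2/J\to_p1$ uniformly as $J\to\infty$. For $W=V$ we also have $E(\|Z\|^2-\|\Pi Z\|^2)\le2$. By choosing $n$ large, the event $\|\Pi Z\|^2\ge J/2$ can be given probability arbitrarily close to one. Hence

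$$1/B=O_p(1/(T\ell)),\qquad\theta=O_p(\tau).\tag{A11}$$

By Lemma A3(a) and (A1), each of $\theta\|\beta\|$, $\theta e'U$, $\theta\beta'\varepsilon$ and $\theta^2\beta'U$ is $O_p(\sqrt\kappa)=o_p(1)$. So $\|w-\theta b\|/\|w\|\to_p1$ and $\hat e'R=e'\varepsilon+o_p(1)$.

Next, $\|M\varepsilon\|^2/T\to_p1$ and $\|\theta U\|^2=O_p(T/H)$, which gives $\hat\sigma\to_p1$. Together with (A2), these facts give both representations in (4).

Finally, (2) and (3) imply $\max_t|e_t|\to0$. The Lindeberg theorem yields $e'\varepsilon\xrightarrow dN(0,1)$. ∎

**Proof of Proposition 3:** We return to the original scale of $x$. It suffices to show that Assumption 3 holds with probability tending to one, that (3) holds in probability, and that $L$ has the stated order. Proposition 2 then applies conditionally on $x$ along almost surely convergent subsequences, and Proposition 1 gives the orders of $D_T(x)$. Note that $M$ is bounded in the maximum norm, since the entries of $P$ are $O(1/H)$ within regimes and zero elsewhere.

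Suppose $|\phi_x|<1$, and let $\varsigma^2$ be the stationary variance of $v$. Detrending and deleting $k$ dates change the relevant sums of squares and products by $o_p(T)$. The law of large numbers gives

$$\frac{\|\tilde x\|^2}T,\ \frac{\|b\|^2}T\to_p\varsigma^2,\qquad\frac{\|d\|^2}T\to_p2(1-\phi_x)\varsigma^2,\qquad\frac{d'b}T\to_p-(1-\phi_x)\varsigma^2.$$

The cosine between $d$ and $b$ tends to $-\sqrt{(1-\phi_x)/2}>-1$, and $L\le\|\tilde x\|/\|d\|=O_p(1)$. Uniform integrability of $v_t^2$ gives $\max|v_t|=o_p(\sqrt T)$, which proves (3).

Suppose $\phi_x=1$. Then $d=M\varepsilon_x$, and the fitted slope of $v$ on each regime has variance $O(1/H)$. Hence $\|d\|^2/T$ and $\|\Delta\tilde x\|^2/T$ both tend to $\sigma_x^2$ in probability.

The arguments for (A10) and (A11), applied to $v$ with $V=\{0\}$, give $d'b=O_p(T)$ and $\|b\|^{-2}=O_p(1/(TH))$. Also $\|b\|\le\|\tilde x\|$ and $E\|\tilde x\|^2\lesssim TH$. So $L$ has exact order $\sqrt H$, and the cosine tends to zero.

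For (3), we have $\max|d_t|=o_p(\sqrt T)$. Doob's inequality on each regime gives $\max|b_t|=O_p(\sqrt T)=o_p(\|b\|)$.

For fractional Brownian motion, self-similarity shows that $\|\tilde x\|^2/T^{2\mathfrak h+1}$ converges in law to a positive variable. Ergodicity of the increments shows that $\|\Delta\tilde x\|^2/T$ tends to a positive constant. Thus $L$ has exact order $T^{\mathfrak h}$. By Lemma A1, $\|d\|\|b\|$ has exact order $T^{1+\mathfrak h}$, and

$$d'b=\tfrac12(\tilde x_T^2-\tilde x_1^2-\|\Delta\tilde x\|^2)+O_p(T)=O_p(T^{2\mathfrak h}+T).$$

The cosine again tends to zero, so Proposition 1(i) and (ii) apply.

In the last row, the detrended break has norm of exact order $T^{3/2}$, whereas $v$ contributes $O_p(T)$. Since $\|\Delta\tilde x\|=O_p(\sqrt T)$, $L$ has exact order $T$. Proposition 1(ii) completes the proof. ∎

**Proof of Proposition 4:** Put $\Lambda^2=mH^4=o(\sqrt T)$. On a regime containing $m_j\lesssim H$ break dates, a trend differs from a line by $O(m_jH)$ at each date. The sum of the squared differences over all regimes is $\lesssim\sum_jm_j^2H^3\lesssim\Lambda^2$.

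The breaks in $x$ therefore change $\tilde x$, $\Delta\tilde x$, $d$ and $b$ by vectors of norm $O(\Lambda)=o(\sqrt T)$. The conditions verified in the proof of Proposition 3 are unaffected.

The breaks in $y$ replace $U$ by $U+r_0$ and $M\varepsilon$ by $M\varepsilon+r_1$. The vectors $r_0,r_1$ are nonrandom, have norm $O(\Lambda)$, and are supported on at most $m$ regimes. As a result, $\sqrt B$ changes by $O(\Lambda)$, and $A$ changes by

$$r_0'N\varepsilon+U'Nr_1+r_0'Nr_1=O_p(\ell\Lambda+\Lambda^2)=o_p(\sqrt{T\ell}).$$

The last step uses $\ell\Lambda^2\le H\Lambda^2=o(T)$. Hence $\theta=O_p(\tau)$ still holds. This is the only property of $\theta$ used after (A11).

The vector $R$ acquires the additional term $r_1-\theta r_0$. Its norm is $O_p(\Lambda)$, which is negligible in $\hat\sigma$. On the affected regimes, the parts of $d$ and $b$ that come from $v$ have expected squared norm $O(mH^2)$, and the deterministic parts have norm $O(\Lambda)$. By (2), $1/\|w-\theta b\|=O_p(T^{-1/2})$. So the restriction of $\hat e$ to those regimes has norm $O_p(\Lambda/\sqrt T)$, and

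$$\hat e'(r_1-\theta r_0)=O_p(\Lambda^2/\sqrt T)=o_p(1).$$

Thus (4) follows as before. All bounds are uniform in the break configuration. ∎

**Proof of Proposition 5:** Let $\widetilde W$ and $f$ be the residuals in $L^2[0,1]$ of a Wiener process and of $1(r>1/2)$ after projection on $(1,r)$. We use Donsker's theorem together with

$$T^{-1}\sum v_t^2\to_p1,\qquad T^{-1}\sum v_tv_{t-1}\to_p0,\qquad T^{-3/2}\sum v_ty_{t+i}\to_p0\quad(|i|\le1).$$

Averages of $v_t$ with bounded deterministic weights also tend to zero. It follows that, jointly,

$$\frac{\hat\gamma_{OLS}}{\sqrt T}\Rightarrow\gamma_\infty=\frac{\langle\widetilde W,f\rangle}{1+\|f\|^2},\qquad\hat\rho\Rightarrow\rho_\infty=\frac{\|\widetilde W-\gamma_\infty f\|^2}{\|\widetilde W-\gamma_\infty f\|^2+\gamma_\infty^2}.$$

The variable $\gamma_\infty$ is nondegenerate Gaussian, so $\rho_\infty<1$ almost surely. The partial correlation $\hat r$ of the two quasi-differenced series, given $(1,t)$, converges in law to

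$$\frac{(1-\rho_\infty)\langle\widetilde W,f\rangle}{\|\widetilde W\|\{(1-\rho_\infty)^2\|f\|^2+1+\rho_\infty^2\}^{1/2}}.$$

Its absolute value lies in $(0,1)$ almost surely. The first claim follows from $t_{\hat\gamma}=\sqrt{T-4}\,\hat r/\sqrt{1-\hat r^2}$.

For the second claim, $L=O_p(1)$ and the cosine between $d$ and $b$ tends to $-\{2(1+\|f\|^2)\}^{-1/2}>-1$. Condition (3) holds because $\max|v_t|=o_p(\sqrt T)$. Proposition 2 applies. ∎
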